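# Verifying Minimal Approximant Bases without a Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giorgi and Neiger showed that a minimal approximant basis of an $m\times n$ matrix, at orders summing to $D$, can be verified quickly if the prover attaches a constant matrix $C$ to it. We ask what verification costs when nothing is attached. Assume that $m\le D$, that the column degrees of the basis sum to $O(D)$, and that the field is large enough. We give a Monte Carlo verifier which uses $O(mD+m^\omega)$ operations plus the smaller of two costs: one $m\times D$ by $D\times\min(m,n)$ product, or $\tilde O(n^{\omega-1}D)$. In characteristic zero, this matches their verifier when $n\le m^{4/5-\varepsilon}$ and $D$ is polynomial in $m$.

For $n\le m$, we prove that the exponent of this minimum is optimal in two settings. The first is the evaluation of the minors on which their criterion rests, over any infinite field. The second is verification from a short sketch of bounded degree, in characteristic zero. A lower bound for unrestricted decision algorithms remains open.

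## 1 Introduction

**Context.** Let $\mathbb K$ be a field and let $\mathbf d=(d_1,\dots,d_n)$ be positive integers with sum $D$. Let $F\in\mathbb K[X]^{m\times n}$ have column degrees less than $\mathbf d$, and write $X^{\mathbf d}=\mathrm{diag}(X^{d_1},\dots,X^{d_n})$. The *approximants* of $F$ are the row vectors $p$ with $pF=0\bmod X^{\mathbf d}$. They form a free module of rank $m$. A basis of it is *$\mathbf s$-minimal* if it is reduced for the shift $\mathbf s\in\mathbb Z^m$. Such a basis can be computed in $\tilde O(m^{\omega-1}D)$ operations [13].

Giorgi and Neiger [12, Thm. 2.1] proved that $P\in\mathbb K[X]^{m\times m}$ is an $\mathbf s$-minimal basis if and only if

1. $P$ is $\mathbf s$-reduced;
2. $\det P$ is a nonzero monomial;
3. $PF=0\bmod X^{\mathbf d}$;
4. $[P(0)\ \ C]$ has rank $m$, where $C$ is the constant term of $PFX^{-\mathbf d}$.

Their certificate is $C$. Given $C$, they check these conditions in $O(mD+m^{\omega-1}(m+n))$ operations. They compute $C$ in $O(m^{\omega-1}D)$ operations when $n\le m$. A verifier who receives only $P$ can do the same, but then saves only logarithmic factors over recomputing the basis. The later protocols of Lucas et al. [17], which cover kernel bases and normal forms, rely on interaction with the prover. We know of no work on the following question.

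> *What does it cost to verify an approximant basis when the prover supplies nothing else?*

**Degrees and cost measures.** We count arithmetic operations in $\mathbb K$ and assume $m\le D$. As in [12, Thm. 1.2], either the column degrees or the row degrees of $P$ sum to $O(D)$. The first case includes all shifted Popov bases. We set $\nu=\min(m,n)$ in the first case and $\nu=m$ in the second.

Let $\mathrm{MM}(a,b,c)$ be the cost of an $a\times b$ by $b\times c$ product. Let $\omega(1,\kappa,\lambda)$ be the exponent of $\mathrm{MM}(m,m^\kappa,m^\lambda)$, and $\omega=\omega(1,1,1)$. In upper bounds of the form $O(\cdot)$ or $\tilde O(\cdot)$, $\omega$ stands for any larger real number.

We write $\langle a,b,c\rangle_\ell$ for the tensor of the same product over $\mathbb K[X]/(X^\ell)$, and omit $\ell$ when it is $1$. Border rank over the algebraic closure is denoted by $\underline{\mathrm R}$; see [7, Ch. 15].

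**Problem and contribution.** We consider the following problem.

> **Problem 1: Approximant basis verification**
>
> *Input:* $\mathbf d$, $F$, $\mathbf s$, $P$ as above.
>
> *Output:* True if $P$ is an $\mathbf s$-minimal approximant basis of $F$ at order $\mathbf d$, and False otherwise.

**Theorem 1.1.** *Under the degree assumptions above, there is a Monte Carlo algorithm for Problem 1 which uses*
$$O(mD+m^\omega)+\min\bigl\{O(\mathrm{MM}(m,D,\nu)),\ \tilde O(n^{\omega-1}D)\bigr\}$$
*operations. It samples from a finite set $S\subset\mathbb K\setminus\{0\}$ and has two-sided error probability $O(D/\#S)$.*

Take $D=m^\kappa$ and $n=m^\lambda$ with $0<\lambda\le1<\kappa$. If $\omega>2$, this cost is polynomially below $m^{\omega-1}D$. Indeed, $\omega(1,\kappa,1)-\kappa$ is convex in $\kappa$ and tends to $1$ [16].

In characteristic zero, recent preprints give $\omega\le 9/4$ [18] and $\omega(1,\kappa,1)\le\kappa+1+\frac1{4\kappa}$ [22]. Hence for $\lambda<4/5$ our cost is $O(mD+m^\omega)$, the same as with the certificate. For $n=m$ and $D=m^2$, our exponent is at most $25/8$, against $3$ with the certificate and $13/4$ for recomputation. None of our proofs uses these numerical bounds.

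Our other results show that the minimum in Theorem 1.1 is inherent in the rank condition. In them the order is $(d,\dots,d)$ and the shift is zero. We assume $n_0\le n\le m\le D=nd$ and $d\ge n_0$, for an absolute constant $n_0$. We put
$$\mathfrak B=\min\bigl\{\underline{\mathrm R}\langle m,D,n\rangle,\ \underline{\mathrm R}\langle n,n,n\rangle_d\bigr\}.$$
An algorithm is a finite algebraic computation tree with zero tests, one for each of finitely many outcomes of its random choices. Its cost is taken in the worst case.

**Theorem 1.2.** *Let $\mathbb K$ be infinite. Consider an algorithm which receives $F$ and its Popov approximant basis $P$. Suppose that on each input, for at least one random outcome, it returns a nonzero linear combination of the maximal minors of $[P(0)\ \ C]$, with coefficients depending only on the computation path. Then it uses $\Omega(\mathfrak B)$ operations.*

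**Corollary 1.3.** *Let $\mathbb K$ be infinite, $D=m^\kappa$ and $n=m^\lambda$, with $0<\lambda\le1<\kappa$. Given a minimal basis $P$ whose column degrees sum to $O(D)$, the Monte Carlo computation of a prescribed maximal minor of $[P(0)\ \ C]$ has exponent exactly*
$$\max\bigl\{\omega,\ \min\{\omega(1,\kappa,\lambda),\ \kappa+(\omega-1)\lambda\}\bigr\}.$$

A decision algorithm need not evaluate any minor, so we also consider *sketching verifiers*. For each random outcome and each pattern of degrees in the input, such a verifier computes $\eta$ polynomials of degree at most $\delta$ in the input coefficients, using $T$ division-free operations. It then answers according to any finite Boolean combination of polynomial equations in these $\eta$ values. This second stage is free of charge.

**Theorem 1.4.** *Let $\mathbb K$ have characteristic zero. There is an absolute constant $c_0>0$ with the following property. If a sketching verifier with $(\delta+1)\eta\le c_0\,nD$ solves Problem 1 with error probability less than $1/2$, then $(\delta+1)T\in\Omega(\mathfrak B)$. This holds even if $P$ is promised to be in Popov form and to satisfy conditions 1–3.*

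For $n\le m$, the variant of our algorithm based on a product is a sketching verifier with $\delta=2$ and $\eta\in O(m^2)$. Thus for $n=m$ and $\kappa>1$, the best exponent among verifiers with bounded $\delta$ and $\eta\in o(mD)$ is exactly $\omega(1,\kappa,1)$. If this exponent exceeds $\max(\kappa+1,\omega)$, the certificate is polynomially better than all of them.

The lower bounds build on the differentiation method of Baur and Strassen [3]. Lower bounds for algebraic tests were studied in [8], for multiples of the determinant in [1, 2], and for deterministic verification of products in [9]. It is also known that separate preprocessing of two matrices does not help to multiply them [5]. The new difficulty here is that a correct input already contains many products of its own entries, which an algorithm may use for free.

## 2 Verifying without a certificate

Conditions 1–3 are checked in [12] without using $C$, so the task is condition 4. Section 3 treats it with one rectangular product. Here we show how to avoid $C$ altogether, using the classical duality between the minors of a matrix and those of its kernel basis.

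**Lemma 2.1.** *Suppose that $PF=0\bmod X^{\mathbf d}$ and $\det P=cX^\Delta$ with $c\ne0$. For $R\in\mathbb K^{n\times(m+n)}$, let $Z=R\begin{bmatrix}F\\-X^{\mathbf d}\end{bmatrix}$. Then*
$$\det\begin{bmatrix}[P(0)\ \ C]\\ R\end{bmatrix}=(-1)^n\,c\cdot\bigl(\text{coefficient of }X^{D-\Delta}\text{ in }\det Z\bigr).$$

*Proof.* Let $Q=PFX^{-\mathbf d}$, a polynomial matrix with $Q(0)=C$. We have
$$\begin{bmatrix}[P\ \ Q]\\ R\end{bmatrix}\begin{bmatrix}I&F\\0&-X^{\mathbf d}\end{bmatrix}=\begin{bmatrix}P&0\\ *&Z\end{bmatrix}.$$
Take determinants, divide by $X^D$, and evaluate at $0$. ∎

We need an $R$ that can be applied in linear time. The following use of superconcentrators is known; see [10].

**Lemma 2.2.** *For $1\le a\le b$, there is a random $a\times b$ matrix $R$ which can be applied to a vector in $O(b)$ operations and has the following property. For every fixed matrix $K$ with $b$ rows and rank at most $a$, we have $\operatorname{rank}RK=\operatorname{rank}K$ except with probability $O(b/\#S)$.*

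*Proof.* There is an acyclic graph with $b$ inputs, $b$ outputs and $O(b)$ edges in which any $a$ inputs are joined to any $a$ outputs by vertex-disjoint paths [23]. Keep $a$ outputs, put an indeterminate on each edge, and let $R$ be the matrix of path sums.

By the Lindström–Gessel–Viennot lemma [11], each maximal minor of $R$ is a nonempty signed sum of distinct multilinear monomials, one for each system of disjoint paths. Different minors share no monomial, so they are linearly independent.

By enlarging the column space of $K$, we may assume that $K$ has $a$ independent columns. The Cauchy–Binet formula shows that $\det RK$ is a nonzero polynomial of degree $O(b)$. Draw the edge weights from $S$ and apply the Schwartz–Zippel lemma. ∎

> **Algorithm 1: VerifApproxBasis**
>
> 1. If $P$ is not $\mathbf s$-reduced, return False. Otherwise let $\Delta=|\mathrm{rdeg}_{\mathbf s}(P)|-|\mathbf s|$, and return False if $\Delta>D$.
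> 2. Test conditions 2 and 3 as in [12], and return False if a test fails.
> 3. If the first term of the minimum in Theorem 1.1 is the smaller one, test condition 4 by Proposition 3.2 and return the result.
> 4. Draw $R\in\mathbb K^{n\times(m+n)}$ by Lemma 2.2 and compute $Z$ as in Lemma 2.1.
> 5. Draw $\alpha\in S$, and return False if $Z(\alpha)$ is singular.
> 6. Return True if $X^{D-\Delta}$ has a nonzero coefficient in $\det Z$, and False otherwise.

*Proof of Theorem 1.1.* For a reduced matrix, $\Delta=\deg\det P$, and this degree is at most $D$ for a basis. The degree assumptions imply that $P$ has $O(mD)$ coefficients. By the proofs of [12, Props. 2.5 and 3.2], Steps 1 and 2 cost $O(mD+m^\omega)$ and err with probability $O(D/\#S)$. Assume now that conditions 1–3 hold. Step 3 is covered by Proposition 3.2.

If condition 4 fails, Lemma 2.1 shows that Steps 4–6 return False. If it holds, let the columns of $K$ be a basis of the right kernel of $[P(0)\ \ C]$, which has dimension $n$. The determinant in Lemma 2.1 is nonzero exactly when $RK$ is invertible, and this fails with probability $O((m+n)/\#S)$. When it is nonzero, $\det Z$ is a nonzero polynomial of degree at most $D$. Step 5 then rejects with probability at most $D/\#S$.

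Step 4 applies $R$ to $D+n$ coefficient vectors, which costs $O(mD+nD)$. The column degrees of $Z$ sum to at most $D$. The determinant of a nonsingular $n\times n$ matrix of average column degree $s$ is computed in $\tilde O(n^\omega\lceil s\rceil)$ operations [14, Thm. 1.1]. Hence Steps 5 and 6 cost $\tilde O(n^{\omega-1}D)$. ∎

## 3 Testing the rank with one product

Let $p_{il,k}$ and $f_{lj,k}$ be the coefficients of degree $k$ of the entries of $P$ and $F$, taken to be zero for $k<0$. Then
$$C_{ij}=\sum_{l}\sum_{k\ge1}p_{il,k}\,f_{lj,d_j-k}.\tag{1}$$

**Lemma 3.1.** *If $n\le2m$, then $C$ can be computed in $O(\mathrm{MM}(m,D,\nu))$ operations.*

*Proof.* If the column degrees of $P$ sum to $O(D)$, only $O(D)$ pairs $(l,k)$ contribute to (1). So (1) is an $m\times O(D)$ by $O(D)\times n$ product.

Suppose instead that the row degrees $r_i$ sum to $O(D)$. In the manner of partial linearization [21], we cut the polynomials into pieces of length $h=\lceil D/m\rceil$. Form two matrices with entries
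$$p_{il,\,uh+k}\quad(0\le u<r_i/h)\qquad\text{and}\qquad f_{lj,\,d_j-vh-k}\quad(0\le v<d_j/h).$$
The first has row index $(i,u)$ and the second has column index $(j,v)$. Their common index is $(l,k)$ with $1\le k\le h$. Their dimensions are $O(m)\times mh$ and $mh\times O(m)$. The entry $C_{ij}$ is the sum over $u$ of the entries $((i,u),(j,u))$ of their product. ∎

**Proposition 3.2.** *For any $n$, condition 4 can be tested in $O(mD+m^\omega+\mathrm{MM}(m,D,\nu))$ operations, with error probability $O(D/\#S)$.*

*Proof.* If $n\le2m$, compute $C$ and then the rank. Otherwise, we first reduce the number of columns while preserving the column space of $C$.

Multiplying a column of $F$ by $X$ and raising its order by one does not change $C$. A constant linear combination of columns of equal order yields the same combination of columns of $C$.

For $i=0,1,\dots,\lceil\log_2(D/m)\rceil$, do the following. If more than $m$ columns have order at most $2^i$, raise their orders to $2^i$ and replace them by the $m$ combinations given by Lemma 2.2.

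Stage $i$ handles at most $m+n_i$ columns, where $n_i$ counts the original orders in $(2^{i-1},2^i]$. It costs $O(m2^i(m+n_i))$ and changes the column space of $C$ with probability $O((m+n_i)/\#S)$. These bounds sum to $O(mD)$ and $O(D/\#S)$. At the end there are at most $2m$ columns, with total order at most $3D$, and Lemma 3.1 applies. ∎

## 4 Bounding the cost from below

### 4.1 Context

Fix integers $r=2p$, $t\ge2000$ and $\ell\ge1$. Put $\mu=tr$ and $\mathbb T=\mathbb K[X]/(X^\ell)$. For a square matrix $H$ over $\mathbb T$, let $\tau(H)$ be the coefficient of $X^{\ell-1}$ in its trace. The pairing $\tau(HZ)$ is nondegenerate, and $\langle a,b,c\rangle_\ell$ is the trilinear form $\tau(HYZ)$.

We consider parameters $z=(N,A,B,V)$ and $M$, where
$$N\in\mathbb K^{r\times\mu},\quad A\in\mathbb T^{\mu\times r},\quad B,V\in\mathbb T^{r\times r},\quad M\in\mathbb K^{r\times r}.$$
They define a point
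$$x(z,M)=(N,\ A,\ B,\ V,\ AV,\ NAV,\ XAB,\ NAB+X^{\ell-1}M)$$
in the vector space $\mathcal E$ of tuples $(N,A,B,V,G_1,H_1,G_2,H_2)$ of these formats.

There are two evident ways to recover $M$ from this point. One is to compute the top coefficient of $NAB$, which is a rectangular product. The other is to compute $H_2-H_1V^{-1}B$, which involves only $r\times r$ polynomial matrices. We first encode $x(z,M)$ as an instance of Problem 1. We then show that a function which detects $M$ must pay for one of these two computations.

### 4.2 A family of instances

**Lemma 4.1.** *Let $m,n,d$ be as in Theorem 1.2. One can choose $r\in\Theta(n)$, $\mu\in\Theta(m)$ and $\ell\in\Theta(d)$, and a pair $(F,P)$ whose coefficients are affine functions of $x(z,M)$, such that:*

*(a) $P$ is in Popov form, satisfies conditions 1–3, and has column degrees summing to at most $D$;*

*(b) when $V(0)$ is invertible, $P$ is a basis if and only if $M$ is invertible;*

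*(c) every maximal minor of $[P(0)\ \ C]$ has the form $u(z)\det M$.*

*Proof.* Let $r$ be the largest even integer at most $n/4003$. Set
$$t=\min\{\lfloor(m/r-3)/2\rfloor,\ d-1\},\quad k=\lfloor d/(t+1)\rfloor,\quad e=(t+1)k,\quad \ell=e-1.$$
For $n_0$ large enough, $t\ge2000$. Since $d\ge m/n$, we also have $t\in\Theta(m/n)$.

We build an instance with $(2t+3)r$ rows and $3r$ columns, at order $e$. To reach the required format, multiply $F$ by $X^{d-e}$, pad it with zero rows and columns, and pad $P$ with an identity block.

Split $N$ and $A$ into $r\times r$ blocks $N_1,\dots,N_t$ and $A_1,\dots,A_t$, and put $A_0=A_{t+1}=0$. Represent elements of $\mathbb T$ by polynomials of degree less than $\ell$. The block rows of $F$, reduced modulo $X^e$, are
$$\begin{aligned}
f_i&=X^{ik}\,[\,V\ \ XB\ \ 0\,] &&(0\le i\le t),\\
g_i&=XA_if_0+X^{ik}\,[\,0\ \ 0\ \ I\,] &&(0\le i\le t),\\
h&=\bigl[\,H_1\ \ XH_2\ \ \textstyle\sum_{i=1}^tN_iX^{ik-1}\,\bigr].
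\end{aligned}$$
For $i\ge1$, the first two blocks of $g_i$ are the $i$th blocks of $XG_1$ and $XG_2$. So $F$ is affine in $x$.

Write $X(X^kA_i-A_{i+1})\equiv\sum_{j=0}^tA_{ij}X^{jk}\pmod{X^e}$ with $\deg A_{ij}<k$. With $f_{t+1}=g_{t+1}=0$, the following relations hold modulo $X^e$:
$$X^kf_i-f_{i+1}=0,\qquad X^kg_i-g_{i+1}-\sum_jA_{ij}f_j=0,\qquad Xh-\sum_{i=1}^tN_ig_i=0.$$
Let $P$ be the matrix of these relations. Each diagonal entry is $X^k$ or $X$, and has larger degree than every other entry in its row and column. The matrix $P$ is block triangular with triangular diagonal blocks, so $\det P=X^{2re+r}$. This proves (a).

Since the rows of $P$ are approximants, $P$ is a basis exactly when the module generated by the rows of $F$ modulo $X^e$ has dimension $2re+r$ over $\mathbb K$. This module is generated by the rows of $f_0$, $g_0$ and
$$h-NAf_0-\sum_{i=1}^tN_iX^{ik-1}g_0=X^{\ell}\,[\,*\ \ M\ \ 0\,].$$
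If $V(0)$ is invertible, then $f_0$ and $g_0$ generate a free $\mathbb K[X]/(X^e)$-module of rank $2r$. Its intersection with $X^\ell\mathbb K^{3r}$ consists of the vectors whose middle block is zero. The dimension is therefore $2re+\operatorname{rank}M$, which proves (b).

Finally, $M$ occurs in only $r$ rows of $[P(0)\ \ C]$, and it does so affinely. So a maximal minor has degree at most $r$ in $M$. By (b) and condition 4, it vanishes when $\det M=0$ and $\det V(0)\neq0$. The polynomial $\det M$ is irreducible, and its $\mathbb K$-rational zeros are dense in its zero set because $\mathbb K$ is infinite. This proves (c). ∎

### 4.3 Derivatives and restricted tensors

**Lemma 4.2.** *Let a map $y$ be computed by a straight-line program with $T$ multiplications and divisions, linear combinations being free. At any point where the program is defined, the bilinear map $y''$ has rank at most $2T$. If $y$ is scalar, the trilinear form $y'''$ has rank at most $6T$.*

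*Proof.* We have
$$(fg)''(v,w)=f''(v,w)g+fg''(v,w)+f'(v)g'(w)+g'(v)f'(w).$$
So each product introduces two new forms of rank one. Solving this identity for $f''$ gives the same count for a quotient. For the last claim, apply this to the gradient of $y$, which takes at most $3T$ multiplications and divisions and no new divisor [3]. ∎

The next lemma shows that restricting two arguments to large subspaces does not make a product much easier. Its use of Borel-fixed subspaces follows Landsberg and Michałek [15].

We use two standard facts. First, Borel's theorem says that a connected solvable group acting on a nonempty projective variety has a fixed point [6, Thm. 10.4]. Second, multiplying $a,b,c,\ell$ by bounded factors multiplies $\underline{\mathrm R}\langle a,b,c\rangle_\ell$ by a bounded factor. To see the latter, cut the matrices into blocks and the polynomials into pieces of $\lceil\ell/2\rceil$ coefficients.

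**Lemma 4.3.** *Fix $\xi,\zeta>0$ with $\xi+\zeta<1$, and work over an algebraically closed field. Let $\mathcal U\subset\mathbb T^{a\times b}$ and $\mathcal W\subset\mathbb T^{c\times a}$ be vector subspaces of codimensions at most $\xi^2ab\ell$ and $\zeta^2ca\ell$. If $\tau(HYZ)$ has border rank at most $\rho$ on $\mathcal U\times\mathbb T^{b\times c}\times\mathcal W$, then $\underline{\mathrm R}\langle a,b,c\rangle_\ell\in O(\rho)$.*

*Proof.* The pairs of subspaces of the given dimensions that satisfy the border rank bound form a closed subset of a product of Grassmannians. This subset is stable under the substitutions $X\mapsto\theta X$ with $\theta\ne0$, and under
$$(H,Y,Z)\mapsto(g_1Hg_2^{-1},\ g_2Yg_3^{-1},\ g_3Zg_1^{-1}).$$
Here the $g_i$ are invertible over $\mathbb T$, with $g_1,g_3$ lower triangular and $g_2$ upper triangular. These maps generate a connected solvable group, so we may assume that $\mathcal U$ and $\mathcal W$ are fixed by it.

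The diagonal torus and the substitutions act with distinct weights on the monomial matrices $X^kE_{ij}$. Hence both subspaces are spanned by monomials. The elementary matrices and the scalar $1+X$ then give two closure properties:

- if $X^kE_{ij}\in\mathcal U$, this remains true when $k$, $i$ or $j$ increases;
- if $X^kE_{hi}\in\mathcal W$, this remains true when $k$ or $h$ increases, or $i$ decreases.

Choose constants $\xi',\zeta'>0$ and $\gamma<1$ with $\xi'+\zeta'<1$, $\gamma\xi'^2>\xi^2$ and $\gamma\zeta'^2>\zeta^2$. Set
$$i_0=\lceil\xi'a\rceil,\qquad j_0=\lceil\gamma b\rceil,\qquad k_0=\lceil\xi'\ell\rceil-1.$$
Then $X^{k_0}E_{i_0j_0}\in\mathcal U$, since otherwise $\mathcal U$ would miss $i_0j_0(k_0+1)>\xi^2ab\ell$ monomials. In the same way, $X^{k_1}E_{h_0i_1}\in\mathcal W$ for
$$i_1=a+1-\lceil\zeta'a\rceil,\qquad h_0=\lceil\gamma c\rceil,\qquad k_1=\lceil\zeta'\ell\rceil-1.$$

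Now keep the indices $i_0\le i\le i_1$, $j\ge j_0$ and $h\ge h_0$. Take $H$ divisible by $X^{k_0}$ and $Z$ divisible by $X^{k_1}$. The form restricts to $\langle a',b',c'\rangle_{\ell'}$ with $\ell'=\ell-k_0-k_1$. Each of the ratios $a'/a$, $b'/b$, $c'/c$, $\ell'/\ell$ exceeds $\min(1-\xi'-\zeta',1-\gamma)$, which concludes the proof. ∎

### 4.4 The main estimate

Regard the coefficients of $z$ and $M$ as indeterminates, and let $\mathbb F$ be the field they generate over $\mathbb K$. In this subsection all spaces are extended to $\mathbb F$. Border rank is unchanged by an extension of algebraically closed fields. Put $\sigma=rp\ell$.

**Proposition 4.4.** *Let $M_0$ be $M$ or $0$. Let $\Phi$ be a rational function on $\mathcal E$, with coefficients in $\mathbb K$, which is defined at $x=x(z,M_0)$. Write $\chi(z,M)=\Phi(x(z,M))$, and assume that:*

*(a) $\chi(z,M_0)$ does not depend on $z$;*

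*(b) the derivative of $\chi$ with respect to $M$ at $M_0$ is $\dot M\mapsto\operatorname{tr}(W\dot M)$ with $W$ invertible;*

*(c) $\Phi'''(x)$ has rank at most $\rho$ on $\mathcal E\times\mathcal K\times\mathcal K$, for a subspace $\mathcal K$ of codimension at most $\sigma/100$.*

*Then $\min\{\underline{\mathrm R}\langle p\ell,r,\mu\rangle,\ \underline{\mathrm R}\langle r,p,p\rangle_\ell\}\in O(\rho)$.*

*Proof.* We derive two identities involving a bilinear form $L$, and then distinguish three cases according to the ranks of two blocks of $L$.

*First identity.* Subscripts on $x$ denote derivatives in directions $\dot N,\dot A,\dot B$. For $H\in\mathbb T^{r\times r}$, let $j(H)\in\mathcal E$ have components $H_1=HV$ and $H_2=HB$, and no others. Then $x_{NA}=j(\dot N\dot A)$. The other derivatives we need have the following nonzero components:

| Derivative | Nonzero components |
|---|---|
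| $x_B$ | $B=\dot B$, $\ G_2=XA\dot B$, $\ H_2=NA\dot B$ |
| $x_{NB}$ | $H_2=\dot NA\dot B$ |
| $x_{AB}$ | $G_2=X\dot A\dot B$, $\ H_2=N\dot A\dot B$ |
| $x_{NAB}$ | $H_2=\dot N\dot A\dot B$ |

Define $L(H,\dot B)=\Phi''(j(H),x_B)$. By (a) and the chain rule,
$$0=\Phi'''(x_N,x_A,x_B)+L(\dot N\dot A,\dot B)+\Phi''(x_{NB},x_A)+\Phi''(x_{AB},x_N)+\Phi'(x_{NAB}).$$

For $i=1,2$, let $\mathcal A_i$ consist of the $\dot A$ supported on the $i$th half of the columns such that

- $N\dot A=0$;
- $\Phi''(\cdot,x_A)$ vanishes on the $H_2$ component;
- $x_A\in\mathcal K$.

These are at most $\sigma+2\sigma+\sigma/100\le4\sigma$ linear conditions in a space of dimension $t\sigma$. So $\mathcal A_i$ has relative codimension at most $1/500$.

For $\dot A\in\mathcal A_i$, the third term of the chain rule vanishes. The fourth equals $\tau(\Lambda_1(\dot N)X\dot A\dot B)$ for a linear map $\Lambda_1$ with values in $\mathbb T^{r\times\mu}$. On the $H_2$ component, $\Phi'$ is $H\mapsto\tau(UH)$ for some $U$, and $U(0)=W$ by (b). Hence, for some linear map $\Lambda$,
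$$L(\dot N\dot A,\dot B)+\tau\bigl((W\dot N+X\Lambda(\dot N))\dot A\dot B\bigr)=-\Phi'''(x_N,x_A,x_B).\tag{2}$$

*Second identity.* Let $Y\in\mathbb T^{r\times r}$ have coefficients in $\mathbb K$. Let $\partial_Y$ be the $\mathbb K$-derivation of $\mathbb F$ which sends $V$ to $YV$ and $B$ to $YB$, and sends $N,A,M$ to zero. For $H$ and $\dot B$ over $\mathbb K$, we have $\partial_Yj(H)=j(HY)$ and $\partial_Yx_B=0$. Let $\partial_YL$ be obtained by differentiating the matrix of $L$ in the monomial bases. Then
$$(\partial_YL)(H,\dot B)=\Phi'''(\partial_Yx,\,j(H),\,x_B)+L(HY,\dot B).\tag{3}$$
By linearity, this holds for $H$ and $\dot B$ over $\mathbb F$.

*The blocks of $L$.* Let $\mathcal H_i\subset\mathbb T^{r\times r}$ consist of the matrices supported on the $i$th half of the columns. Let $\mathcal B_0$ consist of those supported on the second half of the rows. These spaces have dimension $\sigma$. Let $L_i$ be the restriction of $L$ to $\mathcal H_i\times\mathcal B_0$. Let $\mathcal B\subset\mathcal B_0$ be defined by $x_B\in\mathcal K$; it has codimension at most $\sigma/100$. By (c), the left side of (2) has rank at most $\rho$ for $\dot A\in\mathcal A_i$ and $\dot B\in\mathcal B$.

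*Case 1: $\operatorname{rank}L_1\ge\sigma/8$.* For $\dot A\in\mathcal A_1$ and $\dot B\in\mathcal B$ we have $\dot A\dot B=0$. So (2) bounds the rank of $L_1(\dot N\dot A,\dot B)$ by $\rho$. The linear forms $L_1(\cdot,\dot B)$ with $\dot B\in\mathcal B$ fill a space of dimension at least $\sigma/10$.

Identify $\dot A$ with its $\mu\times p\ell$ matrix of coefficients. These linear forms then correspond to a subspace $\mathcal U$ of the $p\ell\times r$ matrices, of relative codimension at most $9/10$. The form $\operatorname{tr}(H\dot N\dot A)$ has rank at most $\rho$ for $H\in\mathcal U$, $\dot N$ arbitrary and $\dot A\in\mathcal A_1$. Apply Lemma 4.3 with truncation order $1$, $\xi=0.949$ and $\zeta=0.045$. It gives $\underline{\mathrm R}\langle p\ell,r,\mu\rangle\in O(\rho)$.

*Case 2: $\operatorname{rank}L_2\le7\sigma/8$.* The right kernel of $L_2$ meets $\mathcal B$ in a space $\mathcal B'$ of dimension at least $\sigma/10$. For $\dot A\in\mathcal A_2$ and $\dot B\in\mathcal B'$, the first term of (2) vanishes, so the second has rank at most $\rho$.

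Apply the substitution $s_\theta:X\mapsto\theta X$, which multiplies $\tau$ by $\theta^{\ell-1}$. For every $\theta\ne0$, the form
$$\tau\bigl((W\dot N+\theta X\,s_\theta(\Lambda(\dot N)))\dot A\dot B\bigr)$$
has rank at most $\rho$ for $\dot A\in s_\theta\mathcal A_2$ and $\dot B\in s_\theta\mathcal B'$. As $\theta\to0$, these two subspaces have limits in their Grassmannians. A bound on the border rank of a restriction is a closed condition on the form and the subspaces jointly. Thus $\tau(W\dot N\dot A\dot B)$ has border rank at most $\rho$ on the limits.

Since $W$ is invertible and $\tau$ pairs $\mathcal H_2$ nondegenerately with $\mathcal B_0$, we conclude as in Case 1.

*Case 3: $\operatorname{rank}L_1<\sigma/8$ and $\operatorname{rank}L_2>7\sigma/8$.* Let $\mathcal H'$ consist of the $H$ in the left kernel of $L_1$ with $j(H)\in\mathcal K$. Let $\mathcal B'$ be the intersection of $\mathcal B$ with the right kernel of $L_1$. They have codimension at most $0.135\sigma$ in $\mathcal H_1$ and $\mathcal B_0$.

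If coordinate vectors $v,w$ satisfy $vL_1=0$ and $L_1w=0$, differentiating the first equation and multiplying by $w$ gives $v(\partial_YL_1)w=0$. So the left side of (3) vanishes on $\mathcal H'\times\mathcal B'$.

Take $Y$ supported on the upper right $p\times p$ block, so that $HY\in\mathcal H_2$. Then (3) becomes
$$L_2(HY,\dot B)=-\Phi'''(\partial_Yx,\,j(H),\,x_B)\qquad(H\in\mathcal H',\ \dot B\in\mathcal B').$$
Both sides are linear in $Y$, and by (c) this trilinear form has rank at most $\rho$. The forms $L_2(\cdot,\dot B)$ with $\dot B\in\mathcal B'$ fill a space of codimension at most $0.26\sigma$. Each can be written as $\tau(\cdot\,Z)$ with $Z\in\mathbb T^{p\times r}$. Lemma 4.3 with $\xi=0.4$ and $\zeta=0.55$ gives $\underline{\mathrm R}\langle r,p,p\rangle_\ell\in O(\rho)$. ∎

With the parameters of Lemma 4.1, the conclusion of Proposition 4.4 reads $\mathfrak B\in O(\rho)$.

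### 4.5 Proofs of the lower bounds

Let $\iota(M)\in\mathcal E$ have $H_2=X^{\ell-1}M$ and no other nonzero component. Thus $x(z,M)+\iota(M')=x(z,M+M')$.

*Proof of Theorem 1.2.* Run the algorithm on the instances of Lemma 4.1 with $V(0)$ and $M$ invertible. Their parameters are Zariski dense, and there are finitely many computation paths. So one path returns its nonzero combination of minors on a dense set of parameters.

This path is a straight-line program with at most $T$ operations, where $T$ is the cost of the algorithm. Composed with the affine map of Lemma 4.1, it computes a rational function $\Phi_0$ on $\mathcal E$ and is defined at the generic point $x(z,M)$. By Lemma 4.1(c), $\Phi_0(x(z,M))=u(z)\det M$ with $u\ne0$.

Put $\Phi(x)=\Phi_0(x+\iota(I))/\Phi_0(x)$ and $M_0=M$. Then $\chi=\det(M+I)/\det M$ does not depend on $z$. Moreover,
$$W=\chi\cdot\bigl((M+I)^{-1}-M^{-1}\bigr)=-\chi\cdot(M+I)^{-1}M^{-1}$$
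is invertible. By Lemma 4.2, Proposition 4.4 applies with $\mathcal K=\mathcal E$ and $\rho=6(2T+1)$. ∎

*Proof of Corollary 1.3.* Lemma 3.1 followed by a determinant gives the upper bound $\max\{\omega,\omega(1,\kappa,\lambda)\}$. For the other upper bound, apply Lemma 2.1 with $R$ selecting the columns outside the prescribed minor. Then $Z$ is a submatrix of the matrix formed by $F$ and $-X^{\mathbf d}$, and $c$ is the determinant of the $\mathbf s$-leading matrix of $P$. Steps 5 and 6 of Algorithm 1 give the required coefficient, and the exponent is $\max\{\omega,\kappa+(\omega-1)\lambda\}$.

For the lower bound, take first $F=0$ and $P$ constant. This instance requires computing $\det P$, which has exponent $\omega$ [3]. Next, computing a minor chosen at random meets the hypothesis of Theorem 1.2, so it remains to estimate $\mathfrak B$.

Border rank gives the same exponents as arithmetic cost [7, 16], so $\underline{\mathrm R}\langle m,D,n\rangle\ge m^{\omega(1,\kappa,\lambda)-o(1)}$. For the other tensor, take a set $\Sigma\subset[0,(d-1)/2]$ of $d^{1-o(1)}$ integers with no three-term progression [4]. In $\tau(HYZ)$, keep the degrees in $\Sigma$ for $H$ and $Y$, and the degrees $d-1-2s$ with $s\in\Sigma$ for $Z$. This leaves a direct sum of $\#\Sigma$ copies of $\langle n,n,n\rangle$. By Schönhage's asymptotic sum inequality [20], its border rank is at least $\#\Sigma\cdot n^\omega$. ∎

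For Theorem 1.4 we need a property of multiples of the determinant. The degeneration in its proof is of the kind used by Andrews and Forbes [2].

**Lemma 4.5.** *In characteristic zero, let $q(M)$ be a nonzero polynomial divisible by $\det M$, with derivative $\dot M\mapsto\operatorname{tr}(W_q\dot M)$. Then $\det W_q\ne0$.*

*Proof.* Work over the algebraic closure. Among polynomials of bounded degree, the multiples of $\det M$ with $\det W_q=0$ form a closed cone. It is stable under $q(M)\mapsto q(gM)$ for invertible $g$.

If this cone is nonzero, Borel's theorem gives a nonzero $q$ in it with $q(gM)=q(M)\prod_ig_{ii}^{e_i}$ for all lower triangular invertible $g$. Here $e_i$ is the degree of $q$ in row $i$, so $e_i\ge1$. Differentiating at $g=I$ shows that $MW_q$ is triangular with diagonal entries $e_iq$. Hence $\det W_q\ne0$, a contradiction. ∎

*Proof of Theorem 1.4.* Consider the instances of Lemma 4.1 with their generic pattern of degrees. We collect some polynomials in $(z,M)$: the input coefficients, $\det V(0)$, and all polynomials in the decision rules, composed with the corresponding sketches. We discard those which are identically zero.

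Suppose that none of them is divisible by $\det M$. Then their product is nonzero at some point with $\det M\ne0$ and at some point with $\det M=0$. These two instances get the same answer for every random outcome, although only one is a basis. This contradicts the bound on the error probability.

The input coefficients and $\det V(0)$ have degree at most one in $M$, and $r\ge2$. So there are a sketch $y:\mathcal E\to\mathbb K^\eta$ and a polynomial function $g$ of $y$ such that $q(z,M)=g(x(z,M))$ is a nonzero multiple of $\det M$.

Let $q_\beta$ be the lowest nonzero homogeneous component of $q$ in $M$, where $\beta$ is its degree. It is again a multiple of $\det M$. By Lemma 4.5 over $\mathbb K(z)$, there is $M_1\in\mathbb K^{r\times r}$ at which $W_{q_\beta}$ is invertible. Define
$$\Phi(x)=\text{coefficient of }\varepsilon^{\beta-1}\text{ in }g(x+\varepsilon\,\iota(M_1)),\qquad M_0=0.$$
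Then $\chi(z,0)=0$ and $W=W_{q_\beta}(M_1)$. So (a) and (b) of Proposition 4.4 hold.

The vector $y(x+\varepsilon\iota(M_1))$ has degree at most $\delta$ in $\varepsilon$. By interpolation, $\Phi=G\circ\hat y$ for a polynomial $G$, where
$$\hat y(x)=\bigl(y(x+i\,\iota(M_1))\bigr)_{0\le i\le\delta}.$$
Let $\mathcal K$ be the kernel of $\hat y'$ at $x(z,0)$. Its codimension is at most $(\delta+1)\eta$. Since $\sigma\in\Theta(nD)$, this is at most $\sigma/100$ when $c_0$ is small enough. For $v,w\in\mathcal K$, the chain rule reduces to
$$\Phi'''(u,v,w)=G'\bigl(\hat y'''(u,v,w)\bigr)+G''\bigl(\hat y'(u),\,\hat y''(v,w)\bigr).$$
The first term is the third derivative of a fixed linear combination of the components of $\hat y$. By Lemma 4.2, the two terms have ranks at most $6(\delta+1)T$ and $2(\delta+1)T$. Proposition 4.4 applies with $\rho=8(\delta+1)T$. ∎

## 5 Perspectives

We have not proved a lower bound for arbitrary decision algorithms. Such an algorithm might test a multiple of $\det M$ of high degree, without evaluating a minor or passing through a short sketch.

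There is a specific obstacle to excluding this. When condition 3 holds,
$$C=\lim_{\varepsilon\to0}P(\varepsilon)F(\varepsilon)\,\mathrm{diag}(\varepsilon^{-d_1},\dots,\varepsilon^{-d_n}).$$
For $n\le m$, the right side is evaluated in $O(mD+m^\omega)$ operations. So the minors of Theorem 1.2 are limits of functions that cost no more than verification with the certificate. Lower bounds for multiples of the determinant such as [1, 2] are stable under limits, and therefore cannot settle the question by themselves. Our proofs avoid this obstacle because hypothesis (a) of Proposition 4.4 is exact.

The equality $\omega=9/4$ has been announced in [19]. Corollary 1.3 turns any determination of the square and rectangular exponents into a numerical value for the cost of the minors. It would also be useful to extend Theorem 1.4 to positive characteristic, where Lemma 4.5 fails for powers of $\det M$ whose exponent is divisible by the characteristic.
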